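# An All-or-Nothing Coverage Threshold for Payoff-Aware Prediction of Population Game Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Payoff-aware prediction asks how a population will move under a new payoff function, given transitions sampled at interval $\delta$ under earlier ones. For Lipschitz Riemannian game dynamics, Wang et al. bound the one-step error by $O(\delta^2/\sqrt\mu)$, where $\mu$ measures how well the training payoffs cover the tangent space. We determine how far this bound can be improved when exact transitions of each training payoff are available from every state. The optimal worst-case error jumps at $\sqrt\mu=M\Lambda L_u\delta/(2\pi)$, where $M\Lambda$ bounds the speed of the population and $L_u$ is the Lipschitz constant of the payoffs. Any fixed factor above this level, every admissible model that fits the transitions has error $O(\delta^2)$, uniformly in $\mu$. Any fixed factor below it, with enough strategies and suitable regularity constants, we construct games in which no predictor does appreciably better than one that ignores the data. With three strategies, we also show that finite-difference regression misses the optimal rate, and that no predictor can reduce the coverage term in the directional bound of Wang et al. by more than a factor of seven.

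## 1 Introduction

A planner who changes the incentives of a large population would like to know the effect in advance. Riemannian game dynamics [1] offer a model for this question. The population moves according to $\dot x=C(x)u(x)$, where the payoff function $u$ is known and the response matrix $C$ is not. If $C$ stays the same when payoffs change, it can be learned from earlier payoff designs and then applied to a new one.

Wang et al. [2] introduced this task as **payoff-aware prediction**. They estimate $C(x)$ by regressing finite differences on payoff vectors. When the second moment of the training payoffs is at least $\mu I$ at every state, their one-step error is $O(\delta^2/\sqrt\mu)$. Small $\mu$ is a natural regime: a platform that has only tried minor variations of one reward rule has nearly parallel training payoffs. The bound suggests that accuracy deteriorates steadily as these variations shrink. It is not accompanied by a lower bound, so the deterioration could come from the data or from the estimator.

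We separate the two causes. Let $M$ bound the response, let $\Lambda$ bound the payoffs, and let $L_u$ be their Lipschitz constant. Define the **critical coverage level**

$$
\sigma_\delta=\frac{M\Lambda L_u\,\delta}{2\pi}.\tag{1}
$$

Coverage below this level can be supplied entirely by small payoff ripples whose effects cancel between consecutive observations. Coverage above it cannot be hidden in this way. In that case, transitions from neighboring states can be combined to remove the leading discretization error before it is divided by $\sqrt\mu$.

Our contributions concern the Lipschitz model of [2], with each training payoff observed from every state:

- We construct training games with $\sqrt\mu=(1-\varepsilon)\sigma_\delta$ in which every predictor has nearly the data-free error $M\Lambda\delta/2$. The number of strategies and the regularity constants depend on $\varepsilon$, but not on $\delta$ (Theorem 4.1).
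- We prove that $\sqrt\mu\ge(1+\varepsilon)\sigma_\delta$ gives error $O(\delta^2)$ from exact transitions, for any fixed number of strategies and any fixed regularity constants. This rate is optimal with three or more strategies (Theorem 4.2 and Proposition 4.3). Thus $1/(2\pi)$ is the best universal constant in (1).
- We give two examples based on rock–paper–scissors. The first shows that the coverage term in the directional bound of [2] is optimal within a factor of seven. In the second, the regression target of [2] has error $\Omega(\delta)$ although $O(\delta^2)$ is attainable (Section 5).

## 2 Related Work

**Learning population game dynamics.** Riemannian game dynamics are due to Mertikopoulos and Sandholm [1]; see [3] for background on population games. The closest work is [2], whose model and assumptions we adopt. To our knowledge, its Theorem 4.3 and Corollary 4.4 are the best existing guarantees for this problem in terms of coverage, and no lower bound has been published.

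**Excitation and aliasing.** The dynamics form a control-affine system in which payoffs act as feedback laws, so coverage is an excitation condition. Schmitz et al. [4, Proposition 2.1] bound the error of local regression for such systems by a disturbance level divided by the least singular value of the inputs. This is the same inverse dependence as in [2]. Work on system aliasing [5, 6] gives spectral conditions under which a single vector field is determined by its sampled flow. In our class, exact identification fails for arbitrarily small $\delta$, and the question is how much this ambiguity affects a new feedback law.

**Tools.** Our upper bound uses products of directional averages, as in box splines [7], together with Landweber's deconvolution filter [8] and an approximate barycentric spanner [9]. The constant $2\pi$ is that of Wirtinger's inequality, which also appears in Yorke's bound on the periods of Lipschitz flows [10]. To attain it, we use the idea of Gozlan, Roberto and Samson [11] that Lipschitz functions on high-dimensional products detect the Poincaré constant. Producing prescribed averages from oscillations at separated frequencies is a standard device in control [12].

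## 3 Preliminaries

**Notations.** For $K$ strategies, put $d=K-1$. We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ denotes the Euclidean or operator norm. In the plane, $(r,\theta)$ are polar coordinates, $e_r,e_\theta$ are the corresponding unit vectors, and $J$ is rotation by $\pi/2$.

### 3.1 Population Games and Dynamics

We use orthonormal coordinates on the tangent space of the simplex, centered at the uniform state. States lie in a compact set $\mathcal X\subset\mathbb R^d$, and the dynamics are $\dot x=C(x)u(x)$. Write $\Psi_t^{C,u}$ for the flow.

Fix positive *regularity constants* $M,\Lambda,L_u,L_C$. A *payoff function* is an $L_u$-Lipschitz map $u:\mathcal X\to\mathbb R^d$ with $\|u\|\le\Lambda$. A response $C$ is *admissible* if it is symmetric and $L_C$-Lipschitz, satisfies $0\preceq C(x)\preceq MI$, and its forward trajectories under the training and test payoffs stay in $\mathcal X$. Put

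$$
\ell=M\Lambda\delta,\qquad L=ML_u+L_C\Lambda,\qquad B_\star=\tfrac12M\Lambda L .
$$

The field $Cu$ is bounded by $M\Lambda$ and is $L$-Lipschitz. Integrating along a trajectory gives

$$
\|\Psi_t^{C,u}(x)-x-tC(x)u(x)\|\le B_\star t^2.\tag{2}
$$

Any compact set can be placed in the interior of the simplex. Replace $\mathcal X,u,C$ by $\rho\mathcal X$, $\rho u(\cdot/\rho)$, $C(\cdot/\rho)$ for small $\rho>0$. This multiplies $\Lambda$, $B_\star$, $\sigma_\delta$, all errors and the level $\sqrt\mu$ below by $\rho$, and leaves $M,L_u,L$ unchanged. We may therefore build examples on any convenient compact set.

### 3.2 The Minimax Prediction Problem

A *design* consists of $\mathcal X$, a sampling interval $\delta$, a distribution $\mathcal D$ on a set $\mathcal V$ of training payoffs, and a test payoff $w$. It has *coverage $\mu$* if

$$
\Sigma(x):=\mathbb E_{v\sim\mathcal D}\big[v(x)v(x)^\top\big]\succeq\mu I\qquad\text{for all }x\in\mathcal X .
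$$

A predictor knows the design and the regularity constants. It observes the maps $\Psi_\delta^{C_\star,v}$ for $v\in\mathcal V$, where $C_\star$ is an unknown admissible response. In particular, it knows all sampled training trajectories. It outputs a map $\widehat\Psi$, and the *minimax error* of the design is

$$
\mathcal R=\inf_{\text{predictors}}\ \sup_{C_\star}\ \sup_{x\in\mathcal X}\big\|\widehat\Psi(x)-\Psi_\delta^{C_\star,w}(x)\big\| .
$$

This is the population-risk setting of [2] with a training distribution that does not depend on the state.

By (2), the data-free prediction $x+\frac12\delta Mw(x)$ shows that

$$
\mathcal R\le\ell/2+B_\star\delta^2.\tag{3}
$$

The regression target of [2] is a positive semidefinite matrix $C^{\rm fd}(x)$ minimizing $\mathbb E\|\delta^{-1}(\Psi_\delta^{C_\star,v}(x)-x)-Cv(x)\|^2$. Suppose that at each state $w(x)=\mathbb E[\rho_x(v)v(x)]$ with $\mathbb E\rho_x(v)^2\le\gamma_w^2$. Their *directional bound* [2, Theorem 4.3] is

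$$
\sup_x\big\|\Psi_\delta^{C_\star,w}(x)-x-\delta C^{\rm fd}(x)w(x)\big\|\le B_\star(1+\gamma_w)\delta^2.\tag{4}
$$

Under coverage $\mu$, the choice $\rho_x(v)=v(x)^\top\Sigma(x)^{-1}w(x)$ allows $\gamma_w=\sup_x\|w(x)\|/\sqrt\mu$. This gives the bound $B_\star(1+\Lambda/\sqrt\mu)\delta^2$ of [2, Corollary 4.4].

## 4 The Coverage Threshold

### 4.1 Learning Procedure

We keep the prediction rule $x+\delta\widehat C(x)w(x)$ and change only the loss. For an admissible $\widehat C$, define the transition residual

$$
\zeta(\widehat C)=\sup_{v\in\mathcal V}\sup_{x\in\mathcal X}\big\|\Psi_\delta^{\widehat C,v}(x)-\Psi_\delta^{C_\star,v}(x)\big\| .
$$

*Transition fitting* returns any admissible minimizer. The minimum is zero because $C_\star$ is feasible. Fitting integrated trajectories is a familiar procedure [13]; our concern is its guarantee under weak coverage.

### 4.2 Theoretical Analysis

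All proofs are in Appendix A.

**Below the threshold.** Our main construction has almost critical coverage, yet its data are almost worthless.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there exist $K\ge3$, regularity constants and $\delta_0>0$ with the following property. For each $\delta\le\delta_0$, some design with coverage $\mu$ satisfies*

$$
\sqrt\mu=(1-\varepsilon)\sigma_\delta\qquad\text{and}\qquad\mathcal R\ge(1-\varepsilon)\,\frac{M\Lambda\delta}{2}.
$$

*The number of training payoffs is finite and does not depend on $\delta$.*

This matches (3), including its leading constant. The proof gives two smooth positive definite responses whose sampled training trajectories coincide exactly.

**Above the threshold.** A slightly larger coverage rules out every such example.

**Theorem 4.2.** *For every $K\ge2$ and $\varepsilon\in(0,1)$ there is a constant $c=c(K,\varepsilon)$ such that the following holds. Consider any regularity constants and any design with coverage $\mu$, where $\sqrt\mu\ge(1+\varepsilon)\sigma_\delta$ and $L\delta\le1$. Then, for all admissible $C_\star$ and $\widehat C$,*

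$$
\sup_x\big\|\Psi_\delta^{C_\star,w}(x)-x-\delta\widehat C(x)w(x)\big\|
\le c\left[B_\star\Big(1+L\delta\,\frac{\Lambda}{\sqrt\mu}\Big)\delta^2+\frac{\Lambda}{\sqrt\mu}\,\zeta(\widehat C)\right].
$$

*In particular, transition fitting has error at most $cB_\star\big(1+2\pi L/(ML_u)\big)\delta^2$.*

Compared with [2, Corollary 4.4], the coverage term gains a factor $L\delta$, which makes it bounded throughout the stated range. No additional smoothness is assumed. The bound holds up to the boundary of $\mathcal X$ and does not depend on the number of training payoffs.

The constant has a simple source. To first order, a transition records an average over a segment of length at most $\ell$. Such averaging erases no frequency below $2\pi/\ell$. The part of an $L_u$-Lipschitz function at higher frequencies has root mean square at most $L_u\ell/(2\pi)=\sigma_\delta$. Any coverage in excess of this amount must therefore be visible in the data.

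**The optimal rate.** Even constant coverage does not permit an error of smaller order than $\delta^2$.

**Proposition 4.3.** *For every $K\ge3$ and all regularity constants there are $\mu_0,c_0>0$ such that, for each sufficiently small $\delta$, some design with coverage $\mu_0$ has $\mathcal R\ge c_0\delta^2$.*

Let $\mathcal R^*(\mu,\delta)$ be the supremum of $\mathcal R$ over designs with coverage $\mu$, for fixed $K$ and regularity constants. It is nonincreasing in $\mu$, so the three results and (3) give the following.

**Corollary 4.4.** *Fix $\varepsilon\in(0,1)$, and take $K$ and the regularity constants from Theorem 4.1. As $\delta\to0$, uniformly in $\mu$,*

$$
\mathcal R^*(\mu,\delta)=
\begin{cases}
\Theta(\delta), & \sqrt\mu\le(1-\varepsilon)\sigma_\delta,\\[2pt]
\Theta(\delta^2), & (1+\varepsilon)\sigma_\delta\le\sqrt\mu\le\sqrt{\mu_0}.
\end{cases}
$$

*The second line holds for every $K\ge3$ and all regularity constants.*

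### 4.3 Practical Implications

Suppose an admissible $\widehat C$ reproduces the true transitions of each training payoff to accuracy $\zeta_0$ on a $\rho$-net of $\mathcal X$. Grönwall's inequality gives $\zeta(\widehat C)\le\zeta_0+2e^{L\delta}\rho$. Above the threshold, the $O(\delta^2)$ rate therefore persists when $\zeta_0$ and $\rho$ are $O(\sqrt\mu\,\delta^2)$. Weak coverage still amplifies measurement error, but it need not amplify discretization error.

## 5 Examples with Three Strategies

Both examples use $K=3$ and the unit disc. Up to scale, $Jx$ is the rock–paper–scissors payoff, and $-x$ is the payoff of a congestion game with three identical parallel routes.

### 5.1 Rock–Paper–Scissors with a Ripple

Three strategies already come within ten percent of the threshold, since $1/\sqrt{48}\approx0.144$ and $1/(2\pi)\approx0.159$.

**Proposition 5.1.** *For every $\varepsilon\in(0,1)$ there are regularity constants with $M=\Lambda=1$ and $L_C\le\varepsilon L_u$ such that the following holds for each sufficiently small $\delta$. Some finite training family has coverage $\mu$ with $\sqrt\mu=(1-\varepsilon)L_u\delta/\sqrt{48}$, and for every $s\in(0,1]$ the test payoff $w(x)=-sx$ has $\mathcal R\ge(1-\varepsilon)s\delta/2$.*

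Take $\varepsilon=10^{-3}$. For any $0<\gamma\le6/(L_u\delta)$, put $s=\gamma\sqrt\mu\le1$. Then (4) applies with $\gamma_w=\gamma$, while

$$
\mathcal R\ge\frac{(1-\varepsilon)^2}{(1+\varepsilon)\sqrt{48}}\,B_\star\gamma\delta^2\ge\frac17B_\star\gamma\delta^2 .
$$

Under the hypotheses of (4) alone, no predictor can therefore reduce its coverage term by more than a factor of seven. The improvement in Theorem 4.2 needs more than a bound on $\gamma_w$.

### 5.2 Finite Differences Miss the Optimal Rate

**Proposition 5.2.** *Let $M=L_C=1$ and $\Lambda=L_u=2$. For every $0<\mu\le1/64$ there are four training payoffs with coverage $\mu$ such that, for $C_\star=I$, $w(x)=-x$ and every $\delta\le1$, the prediction based on $C^{\rm fd}$ has error at least $\delta^2/(48\sqrt\mu)$.*

Thus the rate in [2, Corollary 4.4] is correct for its estimator. At $\sqrt\mu=\delta$, which exceeds $\sigma_\delta=2\delta/\pi$, finite differences incur error at least $\delta/48$. Transition fitting has error $O(\delta^2)$ on the same data.

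## 6 Conclusions

For Lipschitz Riemannian dynamics observed exactly from every state, weak coverage acts through a threshold at $\sqrt\mu=M\Lambda L_u\delta/(2\pi)$. A fixed factor above it, the factor $1/\sqrt\mu$ comes from finite-difference regression and can be removed by changing the loss. A fixed factor below it, there are games in which no method gains appreciably from the data.

## A Omitted Proofs

The lower bounds use the following observation. If admissible responses $C_0,C_1$ have the same time-$\delta$ map under every training payoff, a predictor must give the same answer for both. Hence

$$
\mathcal R\ge\tfrac12\sup_x\big\|\Psi_\delta^{C_0,w}(x)-\Psi_\delta^{C_1,w}(x)\big\|.\tag{5}
$$

In Theorem 4.1 and Proposition 5.1 we may assume that $2\pi/\delta$ is an integer. Otherwise, carry out the construction for $\delta'=2\pi/\lceil2\pi/\delta\rceil$ and multiply both responses by $\delta'/\delta$. This factor is at most one and tends to one.

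### A.1 Proof of Theorem 4.1

Fix a small $\eta>0$. Here $O(\eta)$ hides only absolute constants, and $\delta$ is sufficiently small in terms of $\eta$. On the torus $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, let $P_j$ denote averaging over the coordinate $y_j$.

**Step 1: a ripple of nearly maximal variance.** We claim that for some $m\ge2$ there is a real trigonometric polynomial $a$ on $\mathbb T^m$ with

$$
\int a=0,\qquad\|\nabla a\|\le1,\qquad\int a^2\ge\frac{1-\eta}{4\pi^2}.\tag{6}
$$

Put

$$
S=\frac1{2\pi}\sqrt{\frac2m}\sum_j\cos2\pi y_j,\qquad W=\frac1m\sum_j\cos4\pi y_j .
$$

Then $\int S^2=1/(4\pi^2)$, $\|\nabla S\|^2=1-W$, $\|\nabla W\|\le4\pi/\sqrt m$ and $\int W^2=1/(2m)$. Let $\bar S$ be $S$ clipped to $[-m^{1/8},m^{1/8}]$, and let $f=\bar S\,(1-m^{1/4}|W|)_+$. Almost everywhere,

$$
\|\nabla f\|\le\sqrt{1+m^{-1/4}}+4\pi m^{-1/8}.
$$

Translation by $(\frac12,\dots,\frac12)$ changes the sign of $f$, so $\int f=0$. As $m\to\infty$, we have $f-S\to0$ in probability. Since $|f|\le|S|$ and $\int S^4$ stays bounded, $\int f^2\to1/(4\pi^2)$. Take $m$ large, divide $f$ by the gradient bound, and convolve with a Fejér kernel of high order. This proves (6).

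**Step 2: hiding the ripple along coordinate directions.** Let $q$ bound the degree of $a$ in each variable. Let $\Gamma\subset\mathbb T^m$ be the grid of mesh $1/(2q+1)$, and put $a_k(y)=a(y+k)$ for $k\in\Gamma$. The average of $a_k(y)^2$ over $k$ equals $\int a^2$ for every $y$.

Group the Fourier modes of $a_k$ by their first nonzero coordinate. This gives $a_k=\frac1m\sum_jb_{kj}$, where $P_jb_{kj}=0$ and each $b_{kj}$ has degree at most $q$.

Write $i=(k,j)$ for an element of $\mathcal I=\Gamma\times[m]$, and let

$$
\mathcal W=\Big\{z\in\mathbb R^{\mathcal I}:\sum_jz_{kj}=0\text{ for all }k\Big\}.
$$

Let $t_i$ be $\eta$ times the orthogonal projection of the $i$th basis vector onto $\mathcal W$. Then $\|t_i\|\le\eta$, and $z^\top t_i=\eta z_i$ for $z\in\mathcal W$. Define $g^0:\mathbb T^m\to\mathcal W$ by $g^0_{kj}=(b_{kj}-a_k)/\eta$. It satisfies $P_j[a_k+t_i^\top g^0]=0$.

Symmetry of the response will produce a second term, which must also average to zero. To arrange this, choose distinct positive multiples $Q_i$ of $3q+1$ and put

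$$
\phi_i(y)=\cos\big(2\pi Q_i(y_1+\dots+y_m)\big),\qquad\eta_i=\frac{\eta}{2\pi Q_i\sqrt m},\qquad f_i=P_j[a_kg^0],
$$

$$
\alpha_i=a_k+\eta_i\phi_i,\qquad g=g^0-2\sum_{i'}\eta_{i'}^{-1}\phi_{i'}f_{i'} .
$$

Then $\|\nabla\alpha_i\|\le1+\eta$. If $p$ has degree at most $3q$ in $y_j$, then $P_j[\phi_{i'}p]=0$ and $P_j[\phi_i\phi_{i'}p]=\frac12\mathbf 1_{\{i=i'\}}P_jp$. Each $f_{i'}$ has degree at most $2q$, so expanding gives

$$
P_j[\alpha_i+t_i^\top g]=0,\qquad P_j[\alpha_ig]=f_i-P_jf_i=0.\tag{7}
$$

Let $\mathbb E_i$ be the uniform average over $\mathcal I$. For $z\in\mathcal W$ we have $\mathbb E_i[z_ia_k(y)]=0$. Apply $(A+B)^2\ge(1-\eta)A^2-B^2/\eta$ with $B=s\eta_i\phi_i$. For all $y$ and all $s\in\mathbb R$, this gives

$$
\mathbb E_i\big(z^\top t_i+s\alpha_i(y)\big)^2\ge\frac{(1-\eta)\eta^2}{|\mathcal I|}\|z\|^2+\frac{1-O(\eta)}{4\pi^2}s^2.\tag{8}
$$

**Step 3: two responses on a torus.** Identify $\mathbb R^m\oplus\mathcal W\oplus\mathbb R$ with $\mathbb R^D$ by choosing an orthonormal basis of $\mathcal W$. Let $e_1,\dots,e_m$ be the first basis vectors and $h$ the last. For $\theta\in(\mathbb R/2\pi\mathbb Z)^D$, put $y=(\theta_1,\dots,\theta_m)/\delta\in\mathbb T^m$. With $H=1/\eta$, define

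$$
v_{i,\pm}=\pm e_j+t_i+H\delta\,\alpha_i(y)h,\qquad w=h,
$$

$$
E=hh^\top+H\delta\big(hg(y)^\top+g(y)h^\top\big),\qquad C_0=I,\qquad C_1=I-(1-\eta)E .
$$

For small $\delta$ we have $\frac\eta2I\preceq C_1\preceq(1+\eta)I$. Direct multiplication gives

$$
Ev_{i,\pm}=H\delta\,(\alpha_i+t_i^\top g)\,h+H^2\delta^2\alpha_ig .
$$

Under either response, $y$ therefore moves at the constant velocity $\pm e_j/\delta$ and completes one loop in time $\delta$. By (7), the integral of $Ev_{i,\pm}$ along this loop vanishes. All the fields depend only on $y$, so the two time-$\delta$ maps coincide.

Split $z\in\mathbb R^D$ as $(z',z'',z''')$ according to the three summands. Averaging over the sign and using (8) gives

$$
\mathbb E_{i,\pm}(z^\top v_{i,\pm})^2=\frac{\|z'\|^2}m+\mathbb E_i\big(t_i^\top z''+H\delta z'''\alpha_i\big)^2\ge(1-O(\eta))\Big(\frac{H\delta}{2\pi}\Big)^2\|z\|^2.\tag{9}
$$

Under $w$, the last angle has speed $1$ for $C_0$ and speed $\eta$ for $C_1$.

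**Step 4: realization as a population game.** Let $K=2D+1$, and let $\mathcal X\subset\mathbb R^{2D}$ be the product of the $D$ annuli $1\le r_p\le1+\eta$. Let $F$ be the $2D\times D$ matrix of angular unit vectors, and let $G=\operatorname{diag}(r_1,\dots,r_D)$. Lift the payoffs and responses of Step 3 by

$$
\tilde u=FG^{-1}u,\qquad\widetilde C=FGCGF^\top+(I-FF^\top).
$$

The equation $\dot x=\widetilde C\tilde u$ reads $\dot r=0$, $\dot\theta=Cu$. The lifted training maps therefore still coincide.

Give the lifted training payoffs equal weights totaling $1-\eta$. Divide the remaining weight equally among the $2D$ payoffs $(1-r_p)e_{r_p}$ and $(1+\eta-r_p)e_{r_p}$. These preserve $\mathcal X$ and induce identical fields under the two responses. They give coverage at least $\eta^3/(4D)$ on the radial subspace. Together with (9), this shows that the design has coverage $\mu$ with $\sqrt\mu=(1-O(\eta))H\delta/(2\pi)$.

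It remains to check the constants. We can take $M=(1+\eta)^3$ and $\Lambda=1+2\eta$. The planar map $x\mapsto Jx/\|x\|^2$ is $1$-Lipschitz on $\|x\|\ge1$. Hence the lifts of $\pm e_j+t_i$ and of $h$ are $1$-Lipschitz. The radial payoffs are $3$-Lipschitz.

Now consider the scalar $H\delta\alpha_i(y)$. Two points at distance $\Delta\le\eta$ have angular distance at most $(1+\eta)\Delta$, so the difference quotient is at most $(1+\eta)^2H$. For $\Delta>\eta$, the quotient tends to zero uniformly with $\delta$, as does the scalar itself. Thus we can take $L_u=(1+\eta)^2H+2=(1+O(\eta))H$. The same argument applied to $H\delta g(y)$ gives a finite $L_C$ independent of $\delta$.

Consequently $\sqrt\mu\ge(1-O(\eta))\sigma_\delta$. By (5),

$$
\mathcal R\ge\sin\big((1-\eta)\delta/2\big)\ge(1-O(\eta))M\Lambda\delta/2 .
$$

Choosing $\eta$ small in terms of $\varepsilon$ completes the proof. ∎

### A.2 Proof of Theorem 4.2

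**Step 1: parameters.** Let

$$
q(s)=\int_{-1}^1(1-|t|)\cos(st)\,dt=\Big(\frac{\sin(s/2)}{s/2}\Big)^2 .
$$

Then $0\le1-q(s)\le\min\{1,|s|\}$, and $q>0$ on $(-2\pi,2\pi)$. Put $s_*=2\pi/(1+\varepsilon/4)$ and $\vartheta=\max_{|s|\le s_*}(1-q(s))<1$.

For $\eta\in(0,1)$, let $N_0=d+\lceil(3/\eta)^d\rceil$. Let $n$ be the least positive integer satisfying the first of the inequalities

$$
N_0\vartheta^{n-1}\le\frac\varepsilon{8\pi},\qquad(2d+1)\,\eta\,n^{d+1}\le\frac\varepsilon{8\pi}.\tag{10}
$$

Since $n$ grows logarithmically in $1/\eta$, we can fix $\eta$ so that the second also holds. Then fix $R$ so large that $\kappa=(1+n/R)^{d/2}$ satisfies $\kappa(1+3\varepsilon/4)\le1+7\varepsilon/8$.

These parameters, and all constants in $O(\cdot)$ below, depend only on $d$ and $\varepsilon$. Write

$$
E=\widehat C-C_\star,\qquad\zeta=\zeta(\widehat C),\qquad\tau=L^2\ell\delta+\zeta/\delta .
$$

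Note that $\|E\|\le M$ and $L_CL_u\ell^2\le\tau$.

**Step 2: transitions control segment averages.** Let $x_t$ and $\hat x_t$ be the trajectories from $x\in\mathcal X$ under $v\in\mathcal V$ for the responses $C_\star$ and $\widehat C$. By (2), $\delta\|E(x)v(x)\|\le\zeta+L\ell\delta$. Using (2) again, $\|\hat x_t-x_t\|\le\zeta+2L\ell\delta$ for $t\le\delta$. Subtracting the two integral equations gives

$$
\Big\|\frac1\delta\int_0^\delta E(x_t)v(x_t)\,dt\Big\|\le\frac\zeta\delta+L(\zeta+2L\ell\delta)\le2\tau.\tag{11}
$$

Fix $x_0\in\mathcal X$ and put $\lambda=\|E(x_0)\|$. Choose a unit vector $h$ such that $z_0=E(x_0)h$ has norm $\lambda$. Define

$$
z(x)=E(x)h,\quad\bar v=v(x_0),\quad p_v=\delta C_\star(x_0)\bar v,\quad a_v(x)=z_0^\top(v(x)-\bar v).
$$

Thus $\|p_v\|\le\ell$. Extend $z$ to a $2L_C$-Lipschitz map on $\mathbb R^d$ by Kirszbraun's theorem. Extend $a_v$ to the $\lambda L_u$-Lipschitz function $\inf_{x'\in\mathcal X}\{a_v(x')+\lambda L_u\|x-x'\|\}$, which is measurable in $v$.

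The function $\beta_v=a_v+z^\top\bar v$ is $2L$-Lipschitz. At points of $\mathcal X$ within $O(\ell)$ of $x_0$,

$$
h^\top Ev-\beta_v=(z-z_0)^\top(v-\bar v)=O(\tau).\tag{12}
$$

Let $\mathcal P$ consist of the points $x_0+\sum_kt_kp_{u_k}$ with at most $N_0+1$ terms, where $u_k\in\mathcal V$ and $0\le t_k\le2(R+n+1)$. If $x'\in\mathcal X$ is within $O(\ell)$ of $x_0$ and $0\le t=O(1)$, then (2) gives

$$
\Psi_{t\delta}^{C_\star,v}(x')=x'+tp_v+O(L\ell\delta).\tag{13}
$$

By composing flows, we see that every $x\in\mathcal P$ is within $O(L\ell\delta)$ of some $x'\in\mathcal X$ with $\|x'-x_0\|=O(\ell)$.

Define $A_vf(x)=\int_0^1f(x+tp_v)\,dt$. Applying (11)–(13) to the trajectory from $x'$ yields

$$
A_v\beta_v=O(\tau)\quad\text{on }\mathcal P,\quad\text{for every }v\in\mathcal V.\tag{14}
$$

**Step 3: a common filter.** By coverage, the vectors $\bar v$ span $\mathbb R^d$. Choose $v_1,\dots,v_d\in\mathcal V$ so that $|\det(\bar v_1,\dots,\bar v_d)|$ is at least half its supremum. By Cramer's rule, every $\bar v$ equals $\sum_{i\le d}c_i\bar v_i$ with $|c_i|\le2$.

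Next choose $v_{d+1},\dots,v_N$, with $N\le N_0$, so that every $p_v$ is within $\eta\ell$ of some $p_{v_j}$ with $j>d$. This is possible by the usual volume bound for nets. Abbreviate $p_j=p_{v_j}$ and $A_j=A_{v_j}$, and put

$$
Z=\sum_{j\le N}[-1,1]\,p_j,\qquad\Omega_r=x_0+(R+n+1)\sum_{j\le N}p_j+rZ .
$$

Then $\Omega_{R+n+1}+[0,1]p_v\subset\mathcal P$ for every $v$. Let $\|f\|_\Omega$ be the root mean square of $f$ over $\Omega_R$, for Lebesgue measure on its affine hull. If $\Omega_R$ is a point, use the point mass.

A *filter* is an operator $Sf(x)=\int f(x+y)\cdot d\nu(y)$, where $\nu$ is a finite signed or vector measure. Its *multiplier* is $\int e^{\mathrm i\xi^\top y}d\nu(y)$. Scalar filters commute. If $\nu$ is supported in $nZ$ and the multiplier has norm at most $b$, then

$$
\|Sf\|_\Omega\le\kappa\,b\sup_{\Omega_{R+n}}\|f\|.\tag{15}
$$

Indeed, apply Plancherel's theorem on the affine hull to $f\mathbf 1_{\Omega_{R+n}}$. The volume ratio of $\Omega_{R+n}$ to $\Omega_R$ is at most $\kappa^2$.

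Let $A_j^*$ be the average in direction $-p_j$, and define

$$
T_j=I-(I-A_j^*A_j)^n,\qquad T=T_1\cdots T_N .
$$

With $s_j=\xi^\top p_j$, the multiplier of $T_j$ is $\varphi_j=1-(1-q(s_j))^n\in[0,1]$. Moreover $T_j=S_jA_j$, where $S_j=A_j^*\sum_{k=0}^{n-1}(I-A_j^*A_j)^k$ has multiplier of modulus at most $n$. The measures of $T_j$ and $S_j$ are supported in $[-n,n]p_j$ and have total variation $O(1)$. Finally, $T$ preserves constants.

**Step 4: the filter changes $a_v$ by little.** For smooth $f$,

$$
(I-A_j^*A_j)f(x)=-\int_{-1}^1(1-|t|)\int_0^tp_j^\top\nabla f(x+t'p_j)\,dt'\,dt .
$$

Combine this with $I-T=\sum_jT_1\cdots T_{j-1}(I-T_j)$. It follows that $(I-T)f$ is a filter supported in $nZ$ applied to $\nabla f$, with multiplier

$$
\sum_j\frac{\omega_j}{\mathrm is_j}\,p_j,\qquad\omega_j=(1-\varphi_j)\prod_{i<j}\varphi_i .
$$

Terms with $s_j=0$ are zero. The weights $\omega_j$ are nonnegative and sum to at most one. The terms with $|s_j|>s_*$ therefore contribute at most $\ell/s_*$ in total. Each other term has norm at most $\ell\vartheta^{n-1}$.

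By (10), the multiplier has norm at most $(1+\varepsilon/2)\ell/(2\pi)$. Apply (15) to mollifications of $a_v$ and pass to the limit:

$$
\|(I-T)a_v\|_\Omega\le\kappa(1+\varepsilon/2)\,\lambda\sigma_\delta.\tag{16}
$$

**Step 5: the filter nearly annihilates $\beta_v$.** Since $T$ has the factor $A_i$, (14) gives $T\beta_{v_i}=O(\tau)$ on $\Omega_R$ for $i\le d$. For general $v$, put

$$
\tilde a=\beta_v-\sum_{i\le d}c_i\beta_{v_i}=a_v-\sum_{i\le d}c_ia_{v_i}.
$$

The first expression, (14) and commutativity show that $A_1\cdots A_dA_v\tilde a=O(\tau)$ on $\Omega_{R+n}$. The second shows that $\tilde a$ is $(2d+1)\lambda L_u$-Lipschitz. Choose $j>d$ with $\|p_j-p_v\|\le\eta\ell$. Then

$$
|A_1\cdots A_dA_j\tilde a|\le(2d+1)\eta\,\lambda L_u\ell+O(\tau)\quad\text{on }\Omega_{R+n}.
$$

We can write $T=T'A_1\cdots A_dA_j$, where $T'$ is supported in $nZ$ and has multiplier of modulus at most $n^{d+1}$. By (15) and (10),

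$$
\|T\beta_v\|_\Omega\le\kappa\,(\varepsilon/4)\,\lambda\sigma_\delta+O(\tau).\tag{17}
$$

**Step 6: applying coverage.** For $x\in\Omega_R$, take a nearby $x'\in\mathcal X$ as in Step 2. Put $y=Tz(x)$, so that $y=z_0+O(L_C\ell)$. For every $v$,

$$
\begin{aligned}
y^\top v(x')&=y^\top\bar v+a_v(x')+(y-z_0)^\top(v(x')-\bar v)\\
&=y^\top\bar v+a_v(x)+O(\tau)\\
&=T\beta_v(x)+(I-T)a_v(x)+O(\tau).
\end{aligned}
$$

Neither $y$ nor $x'$ depends on $v$. Coverage at $x'$ therefore gives

$$
\sqrt\mu\,\lambda\le\Big(\mathbb E_v\big[T\beta_v(x)+(I-T)a_v(x)\big]^2\Big)^{1/2}+O(\sqrt\mu\,L_C\ell+\tau).
$$

By Fubini's theorem, (16) and (17), the first term on the right is at most $\kappa(1+3\varepsilon/4)\lambda\sigma_\delta$ for some $x\in\Omega_R$. By the choice of $R$ and the hypothesis on $\mu$, this is at most $\frac{1+7\varepsilon/8}{1+\varepsilon}\sqrt\mu\,\lambda$. Moving it to the left gives

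$$
\|E(x_0)\|=O\big(L_C\ell+\tau/\sqrt\mu\big).
$$

By (2), the prediction error at $x_0$ is at most $B_\star\delta^2+\delta\Lambda\|E(x_0)\|$. The stated bound follows from $L_C\Lambda\le L$ and $L\ell\delta=2B_\star\delta^2$. For the last assertion, use $\zeta=0$ and $\sqrt\mu\ge\sigma_\delta$. ∎

### A.3 Proof of Proposition 4.3

Let $\mathcal X=\{1\le r\le2\}\times[1,2]^{d-2}$, and extend $J$ by zero on the last $d-2$ coordinates. Fix a small $s>0$. Train uniformly on

$$
sJx,\quad s(1-r)e_r,\quad s(2-r)e_r,\quad s(1-x_j)e_j,\quad s(2-x_j)e_j\qquad(3\le j\le d),
$$

and let $w=sJx/2$. This design has coverage $\mu_0=s^2/(4d)$.

For small $\delta$, choose $\kappa\in[M/4,M/2]$ such that $2\pi/\alpha$ is an integer, where $\alpha=\kappa s\delta$. Let $C_0=\kappa I$. Obtain $C_1$ from $C_0$ by dividing the eigenvalue on $e_\theta$ by $1+s\alpha\sin(2\pi\theta/\alpha)$. Its Lipschitz constant is $O(Ms)$. All regularity conditions thus hold for a small $s$ independent of $\delta$, and all the flows preserve $\mathcal X$.

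Among the training payoffs, only $sJx$ induces different fields under the two responses. Under $C_1$, it makes

$$
\Phi(\theta)=\theta+\frac{s\alpha^2}{2\pi}\big(1-\cos(2\pi\theta/\alpha)\big)
$$

increase at rate $\kappa s$. The function $\Phi$ is increasing, and $\Phi(\theta+\alpha)=\Phi(\theta)+\alpha$. Both time-$\delta$ maps are therefore rotation by $\alpha$.

Under $w$, starting from $\theta=0$, the final angles are $\alpha/2$ and $\Phi^{-1}(\alpha/2)$. Since $\Phi(\alpha/2)=\alpha/2+s\alpha^2/\pi$ and $\Phi'\le2$, they differ by at least $s\alpha^2/(2\pi)$. Now apply (5). ∎

### A.4 Proof of Proposition 5.1

Fix a small $\eta>0$, put $H=\eta^{-2}$, and choose an even integer $m\ge1/\eta$. Let $\omega(t)=\operatorname{dist}(t,\mathbb Z)-\frac14$. This wave is $1$-Lipschitz and satisfies $\omega(t+\frac12)=-\omega(t)$ and $\int_0^1\omega^2=1/48$.

We use two trapezoidal functions of $r$. The function $\chi$ vanishes outside $(1-5\eta,1)$ and equals one on $[1-4\eta,1-\eta]$. The function $\psi$ vanishes outside $I_0=[1-3\eta,1-2\eta]$ and equals $1-\eta$ on the middle third of $I_0$. Let $q_1,q_2,q_3$ be the vertices of an equilateral triangle inscribed in the unit circle. Define

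$$
v_k=Jx+H\delta\,\chi(r)\,\omega(\theta/\delta+k/m)\,e_r\qquad(k\in[m]),
$$

$$
u_j=\tfrac12\operatorname{dist}(r,I_0)\,(q_j-x)\qquad(j\in[3]),
$$

$$
C_0=I,\qquad C_1=I-\psi(r)e_re_r^\top .
$$

All the flows preserve the disc. For small $\delta$, the regularity conditions hold with $M=\Lambda=1$, $L_u=H/(1-5\eta)+2$ and $L_C=5/\eta\le5\eta L_u$.

**Identical data.** We have $C_0u_j=C_1u_j$. Under $v_k$, both responses give $\dot\theta=1$ and

$$
\dot r=b(r)\,H\delta\,\omega\big((\theta_0+t)/\delta+k/m\big),
$$

with $b=\chi$ or $b=(1-\psi)\chi$. Hence $r(t)$ is obtained by following the autonomous field $b$ for the signed time $H\delta\int_0^t\omega((\theta_0+t')/\delta+k/m)\,dt'$. This time is zero at $t=\delta$. Both time-$\delta$ maps are rotation by $\delta$.

**Coverage.** Give the $v_k$ equal weights totaling $1-\eta$, and the $u_j$ equal weights totaling $\eta$. Where $\chi<1$ we have $\operatorname{dist}(r,I_0)\ge\eta$. Since $\frac13\sum_j(q_j-x)(q_j-x)^\top\succeq\frac12I$, it follows that $\Sigma\succeq\eta^3I/8$ there.

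Where $\chi=1$, the values $\omega(\theta/\delta+k/m)$ have mean zero and mean square at least $1/48-1/(2m)$. The second moment of the $v_k$ is therefore diagonal in the basis $e_\theta,e_r$. Its entries are $r^2$ and at least $(1-O(\eta))H^2\delta^2/48$. For small $\delta$, we can thus take $\sqrt\mu=(1-O(\eta))L_u\delta/\sqrt{48}$.

**Different predictions.** Start at a radius $r_0$ equal to the midpoint of $I_0$. Under $w=-sx$ and for small $\delta$, the final radii are $r_0e^{-s\delta}$ and $r_0e^{-s\eta\delta}$. They differ by at least $(1-O(\eta))s\delta$. Apply (5) and choose $\eta$ small. ∎

### A.5 Proof of Proposition 5.2

Put $s=8\sqrt\mu\le1$. Train uniformly on $v_\pm=\pm Jx-sx$ and $u_j=(\frac12-r)_+e_j$ for $j=1,2$. These payoffs satisfy the regularity conditions and preserve the disc under $C_\star=I$. The first pair gives $\Sigma\succeq s^2I/32$ for $r\ge\frac14$. The second gives $\Sigma\succeq I/64$ for $r\le\frac14$. The design therefore has coverage $\mu$.

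Let $\|x\|=1$. There the $u_j$ vanish, and

$$
\Psi_\delta^{I,v_\pm}(x)=e^{-s\delta}(x\cos\delta\pm Jx\sin\delta).
$$

The vectors $v_\pm(x)$ span the plane, so exactly one matrix has zero regression loss. It is positive definite, with eigenvalue $e^{-s\delta}\sin\delta/\delta$ on $Jx$ and eigenvalue $(1-e^{-s\delta}\cos\delta)/(s\delta)$ on $x$. It therefore equals $C^{\rm fd}(x)$. Its error for $w=-x$ is

$$
\Big[\frac{1-e^{-s\delta}}s-(1-e^{-\delta})\Big]+\frac{e^{-s\delta}(1-\cos\delta)}s .
$$

The bracket is nonnegative by concavity. For $\delta\le1$, the last term is at least $e^{-1}(1-\cos1)\delta^2/s\ge\delta^2/(6s)=\delta^2/(48\sqrt\mu)$. ∎

## B Limitations

Theorem 4.2 requires every training payoff to be observed throughout $\mathcal X$. It does not cover the state-dependent training distributions also allowed in [2], although our lower bounds apply to that larger model. Its constant $c(K,\varepsilon)$ is large, and we do not analyze the computational or statistical cost of minimizing the residual.

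The minimax lower bounds are worst-case statements, and their constructions are tuned to $\delta$. They do not say that every design below the threshold is hard. In Theorem 4.1, the number of strategies and the constants $L_u,L_C$ grow as $\varepsilon\to0$. For three strategies, our results place the best threshold constant valid for all regularity constants in $[1/\sqrt{48},\,1/(2\pi)]$. We do not determine it.
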